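# Monotone Autoencoders: A Square-Root Law for the Latent Cost of Monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone Kolmogorov–Arnold Networks (MKANs) have been used as both halves of an autoencoder, but the accompanying sizing rule constrains only the encoder. We ask how many latents are needed when the decoder must be increasing as well. For binary images with $N$ pixels, two latents suffice if only one half is increasing. If both are, reconstructing every image takes $N$ latents. Our main theorem is that reconstructing any fixed fraction of the images, strictly between $0$ and $1$, takes $\Theta(\sqrt N\log N)$ latents. The upper bound is a case of a distribution-free result: if the total intensity of the data stays in a window of length $k$, then $O(k\log N)$ latents reconstruct almost all of it. For independent binary pixels, the cost equals the standard deviation of the total intensity up to a logarithmic factor. For Gaussian white noise, the optimal error per pixel with $m\le N/2$ latents is $\min\{1,N/m^2\}$ up to logarithmic factors, whereas linear autoencoders have error $1-m/N$. We also obtain the order of magnitude of the largest subposet of the Boolean lattice of dimension at most $m$, for all $m\ge N^{\Omega(1)}$.

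## 1 Introduction

An autoencoder with an increasing encoder and an increasing decoder has latents with a definite meaning. Brightening the input cannot lower a latent, and raising a latent cannot darken the output. Krasnov, Bertalanič and Fortuna [13] build such models from MKAN layers. They also prove that making a feature extractor monotone at most doubles the dimension needed to preserve a partition into ball-shaped semantic neighborhoods.

That theorem places no condition on the map that reads the features. In their autoencoder experiments, this map is a second MKAN. The difference already matters on $\{0,1\}^N$:

- If only the encoder must be increasing, the single latent $c(x)=\sum_i2^{-i}x_i$ suffices.
- If only the decoder must be increasing, the two latents $(c(x),-c(x))$ suffice, because no two codes are comparable.
- If both must be increasing, reconstructing every input takes $N$ latents.

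An autoencoder, however, only has to work on most inputs. **How narrow can a monotone autoencoder be if it may fail on one percent of the data?** The obvious approach, discarding unusually dark or bright images, still leaves a set that needs $\Omega(N)$ latents (Section 2). We show that a different choice of discarded images does far better.

**Our contributions are as follows.**

**C1: A distribution-free construction.** Data whose total intensity lies in a window of length $k$ can be reconstructed exactly, with probability $1-\varepsilon$, from $O(k\log(2NL/\varepsilon))$ latents, where pixels take values in $\{0,\dots,L\}$ (Theorem 2). Three-layer MKANs realize the construction to any accuracy.

**C2: A matching lower bound.** For every fixed $\gamma>0$ and all $m\ge N^\gamma$, the largest fraction of binary images that $m$ latents can reconstruct is
$$\Theta_\gamma\Big(\min\Big\{1,\frac{m}{\sqrt N\log N}\Big\}\Big).$$
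The impossibility half of this statement applies to every monotone architecture (Theorem 4).

**C3: Other sources and lossy reconstruction.** We determine, up to logarithmic factors, the cost for independent binary pixels with arbitrary biases (Theorem 6) and the trade-off between latents and error for Gaussian white noise (Theorem 7).

## 2 Related Work

**Monotone neural networks.** Monotone networks approximate all continuous monotone functions on a cube [8, 17], and constant depth suffices to interpolate monotone data [15]. These results concern a single map. The dimension bound of [13] concerns a monotone encoder with a readout by ellipsoids. We know of no earlier study of the bottleneck needed between two increasing maps to reconstruct most of a distribution.

**Order dimension.** The dimension of a finite poset is the least $m$ for which it embeds in $\mathbb R^m$ with the coordinatewise order [10]. The cube $\{0,1\}^N$ has dimension $N$. Brightwell, Kierstead, Kostochka and Trotter [5] showed that two levels of the cube at distance $k$ have dimension $O(k^2\log N)$. This gives no saving at the relevant scale $k\approx\sqrt N$. In fact, Dushnik [9] proved that the subsets of $[n]$ of size at most $2\sqrt n$ have dimension at least $n-\sqrt n$. The $2\sqrt N$ middle levels of the cube therefore have dimension at least $(1/2-o(1))N$.

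The exact, uniform case of our problem turns out to be equivalent to Question 3.1 of Reiniger and Yeager [16], which asks for the largest subposet of the cube of dimension at most $m$. Measure size in units of $\binom N{\lfloor N/2\rfloor}$. They record an upper bound of order $m$, due to Lu and Milans, while the estimate $k^2\log N$ accommodates only about $\sqrt{m/\log N}$ full levels. Theorem 4 shows that the answer has order $m/\log N$ for $N^\gamma\le m\le\sqrt N\log N$.

**Random formulas and group testing.** Our encoder uses Talagrand's random monotone DNFs [18]. Inputs that satisfy exactly one term of such a formula are central to lower bounds for monotonicity testing [4, 6]. We use the same device for compression. Lemma 3 adapts the "totally disguised item" argument of group testing [1, 3, 7] from pools to linear orders, and we combine it with Lubell's random chains [14]. Group testing also has a familiar gap between quadratic worst-case cost and linear typical cost. There the parameter is the number of ones in the input, whereas here it is only the fluctuation of that number.

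## 3 Monotonicity on Both Sides of the Bottleneck

### 3.1 Background: MKAN Autoencoders

Vectors are compared coordinatewise, and a map $F$ is *increasing* if $x\le y$ implies $F(x)\le F(y)$. We identify binary vectors with subsets of $[N]=\{1,\dots,N\}$. The *total intensity* of a nonnegative vector is $|x|=\sum_ix_i$. The letters $c,C,C_0,C_1$ denote positive absolute constants.

An MKAN layer [13] computes
$$F_j(x)=b_j+\sum_i\big(a_{ij}\,\phi_{ij}(x_i)+a'_{ij}\,\mathrm{ReLU}(x_i)\big),\qquad a_{ij},a'_{ij}>0,$$
where each $\phi_{ij}$ is a cubic spline with strictly increasing B-spline coefficients. We extend splines by constants outside their grids, so that every MKAN is increasing.

We work with arbitrary increasing maps. Our impossibility results therefore apply to MKANs, also when the output is rounded. Appendix A shows that our constructions on finite domains can be carried out by MKANs.

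### 3.2 An Encoder from Random Terms

Let $k,w\ge1$ be integers and put $h=2kw$. The encoder is designed for subsets $x\subseteq[n]$ with $h\le|x|\le h+k$.

**Buckets and terms.** There are $M$ *buckets*. Each $w$-subset $T\subseteq[n]$ is made a *term* of each bucket independently with probability
$$q=\lambda\Big/\binom hw,\qquad\lambda=\frac1{200}.$$
A term is *active at* $x$ if $T\subseteq x$. A bucket is *crowded at* $x$ if at least two of its terms are active there.

**Two latents per bucket.** Give the $w$-subsets distinct labels $\ell(T)\in(0,1)$, and define
$$E_j^+(x)=\max_T\ell(T),\qquad E_j^-(x)=\max_T\big(1-\ell(T)\big).\tag{1}$$
Both maxima run over the terms of bucket $j$ that are active at $x$, and $\max\emptyset=0$. These $2M$ functions form an increasing encoder $E$ with the following property.

> **(★)** Suppose that $T$ is the only term of bucket $j$ active at $x$, and that $E(x)\le E(y)$. Then $T\subseteq y$, or bucket $j$ is crowded at $y$.

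Indeed, $E_j^+(y)>0$, so some term $T'$ of the bucket is active at $y$. If it is the only one, then (1) gives both $\ell(T)\le\ell(T')$ and $\ell(T)\ge\ell(T')$. Hence $T'=T$.

**Latent count.** Each term covers about a $1/k$ fraction of an input, and crowded buckets are rare throughout the window. We will show that $M=O(k\log n)$ buckets make (★) force $x\subseteq y$ whenever $x$ and $y$ are both typical.

### 3.3 Theoretical Analysis

All proofs are in Appendix B. The domain $\Omega$ is either $\{0,\dots,L\}^N$, for an integer $L\ge1$, or $\mathbb R^N$.

**Definition 1 (Monotone autoencoder).** A *monotone autoencoder with $m$ latents* is a pair of increasing maps $E:\Omega\to\mathbb R^m$ and $D:\mathbb R^m\to\mathbb R^N$. It *reconstructs* $x$ if $D(E(x))=x$.

**Definition 2 (Faithful encoder).** An encoder $E$ is *faithful on* $S\subseteq\Omega$ if $E(x)\le E(y)$ implies $x\le y$ for all $x,y\in S$.

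**Definition 3 (Capacity).** The *capacity* $\rho(N,m)$ is the largest fraction of $\{0,1\}^N$ reconstructed by a monotone autoencoder with $m$ latents.

The first lemma removes the decoder from the problem.

**Lemma 1 (Decoding).** *Let $S\subseteq\Omega$ be finite and nonempty. An increasing encoder admits an increasing decoder that reconstructs all of $S$ if and only if it is faithful on $S$. The least number of latents for which this is possible is the order dimension of $S$.*

The encoder of Section 3.2 is faithful on most of any distribution that lives in a window.

**Theorem 2 (Intensity window).** *Let $X$ be any random vector in $\{0,\dots,L\}^N$. Let $h\ge0$ and $k\ge1$ be integers, and let $0<\varepsilon<1$. Some monotone autoencoder with at most*
$$C_0\,k\ln(2NL/\varepsilon)$$
*latents reconstructs $X$ with probability at least $(1-\varepsilon)\Pr(h\le|X|\le h+k)$.*

For the converse, fix an image. Each latent ranks the pixels that could be switched on next. Suppose that, in every ranking, some pixel of a set $B$ lies above a pixel $i\notin B$. Then the decoder cannot display $B$ without also displaying whatever it displays for $i$. The next lemma shows that this situation is hard to avoid.

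**Lemma 3 (Masking).** *Let $V$ be a set of $n\ge4m$ elements with $m\ge1$ linear orders. Let $B$ contain each element independently with probability $p\le1/2$, and put $\kappa=pn$. Call $i\in V\setminus B$ masked if, in each order, some element of $B$ lies above $i$. For $1\le r\le\kappa$,*
$$\Pr(\text{no element is masked})\le me^{-r}+\exp\Big(-\frac{e^{-7m/\kappa}}{8/n+64mr^2/\kappa^2}\Big).$$

**Theorem 4 (Latent cost of monotonicity).** *For all sufficiently large $N$ and all $m\ge(\ln N)^{14}$,*
$$c\,\min\Big\{1,\frac m{\sqrt N\ln N}\Big\}\le\rho(N,m)\le C\,\frac m{\sqrt N\ln m}.\tag{2}$$
*Moreover, for each fixed $\varepsilon\in(0,1)$, the least $m$ with $\rho(N,m)\ge1-\varepsilon$ is $\Theta_\varepsilon(\sqrt N\ln N)$.*

**Practical implications.** No constant-factor sizing rule holds once the decoder is monotone. A source that needs one unconstrained latent can need order $\sqrt N\log N$ monotone ones. The impossibility results also hold when input-independent noise is added to the latents, as in a fixed-variance VAE, because the encoder is increasing for each value of the noise. On the positive side, Theorem 2 bounds the cost through the spread of total intensity, which can be measured before training.

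## 4 Other Sources and Lossy Reconstruction

The remaining lower bounds use the standard example of Dushnik and Miller [10] in the following form.

**Lemma 5 (Exchange).** *Let $f=D\circ E$ for a monotone autoencoder with $m$ latents. Let $u\le v$ in $\Omega$ and $I=\{i:u_i<v_i\}$. Obtain $a^i$ from $u$ by raising coordinate $i$ to $v_i$, and $b^i$ from $v$ by lowering coordinate $i$ to $u_i$. For all but at most $m$ indices $i\in I$, some $x\in\{a^i,b^i\}$ satisfies*
$$|f_i(x)-x_i|\ge(v_i-u_i)/2.$$

### 4.1 Independent Pixels

For independent pixels, the spread of total intensity is also a lower bound on the cost.

**Theorem 6 (Independent pixels).** *Let $X\in\{0,1\}^N$ have independent coordinates, with $\sigma^2=\operatorname{Var}|X|\ge4$. The least number of latents with which a monotone autoencoder reconstructs $X$ with probability at least $0.999$ lies between $\sigma/2$ and $C\sigma\ln N$.*

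### 4.2 Lossy Reconstruction

Allowing errors in every image changes the threshold by at most a logarithmic factor. With $o(\sqrt N)$ latents, the output on uniform binary images is asymptotically no better than a guess.

**Theorem 7 (Distortion).**

*(a) Let $X$ be uniform on $\{0,1\}^N$ and $1\le m\le\sqrt N$. For every monotone autoencoder with $m$ latents and binary outputs, the expected fraction of wrong pixels is at least*
$$\frac12-\frac32\Big(\frac m{\sqrt N}\Big)^{1/2}.$$

*(b) Let $X\sim\mathcal N(0,I_N)$ and $1\le m\le N/2$. Then*
$$c\,\min\Big\{1,\frac N{m^2}\Big\}\le\inf_{E,D}\frac1N\,\mathbb E\|D(E(X))-X\|_2^2\le\min\Big\{1,\frac{CN\ln^3N}{m^2}\Big\},$$
*where the infimum is over monotone autoencoders with $m$ latents.*

## 5 Discussion and Limitations

**Monotone autoencoders can far outperform linear ones.** On white noise, the best linear autoencoder has error $1-m/N$ per pixel, even with weights of both signs [2]. At $m\approx N^{2/3}$ this tends to one, while the best monotone error is $N^{-1/3+o(1)}$.

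**The discarded inputs cannot be chosen by intensity alone.** By Dushnik's theorem, keeping all images of typical intensity costs $\Omega(N)$ latents. Our exceptional set depends on the random terms and is spread through the middle levels.

**Limitations.** (i) Theorem 2 is an existence result. Its constant is large, its networks may be exponentially wide, and it assumes noiseless latents. We report no experiments. (ii) The two sides of (2) are shown to match only for $m\ge N^{\Omega(1)}$, so the question of [16] for small $m$ is not settled here. (iii) Theorems 6 and 7 leave logarithmic gaps.

## 6 Conclusion

Monotonicity of one half of an autoencoder is almost free on binary images, and monotonicity of both halves forbids compression of all inputs. Reconstructing most inputs has an intermediate cost of $\Theta(\sqrt N\log N)$ latents. The square root comes from the fluctuation of total intensity, and the logarithm from the masking of single pixels. It remains open whether monotone networks of polynomial size can approach this bound.

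## References

[1] M. Aldridge. Individual testing is optimal for nonadaptive group testing in the linear regime. *IEEE Trans. Inf. Theory* 65, 2019.

[2] P. Baldi and K. Hornik. Neural networks and principal component analysis: learning from examples without local minima. *Neural Networks* 2, 1989.

[3] W. H. Bay, E. Price and J. Scarlett. Optimal non-adaptive probabilistic group testing in general sparsity regimes. arXiv:2006.01325.

[4] A. Belovs and E. Blais. A polynomial lower bound for testing monotonicity. *STOC*, 2016.

[5] G. R. Brightwell, H. A. Kierstead, A. V. Kostochka and W. T. Trotter. The dimension of suborders of the Boolean lattice. *Order* 11, 1994.

[6] X. Chen, E. Waingarten and J. Xie. Beyond Talagrand functions: new lower bounds for testing monotonicity and unateness. *STOC*, 2017.

[7] A. Coja-Oghlan, O. Gebhard, M. Hahn-Klimroth and P. Loick. Optimal group testing. *COLT*, 2020.

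[8] H. Daniels and M. Velikova. Monotone and partially monotone neural networks. *IEEE Trans. Neural Networks* 21, 2010.

[9] B. Dushnik. Concerning a certain set of arrangements. *Proc. Amer. Math. Soc.* 1, 1950.

[10] B. Dushnik and E. W. Miller. Partially ordered sets. *Amer. J. Math.* 63, 1941.

[11] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[12] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.

[13] M. Krasnov, B. Bertalanič and C. Fortuna. Monotonic Kolmogorov–Arnold Networks: a theoretical and empirical study of monotonicity as an inductive bias. arXiv:2606.17886.

[14] D. Lubell. A short proof of Sperner's lemma. *J. Combin. Theory* 1, 1966.

[15] D. Mikulincer and D. Reichman. Size and depth of monotone neural networks: interpolation and approximation. arXiv:2207.05275.

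[16] B. Reiniger and E. Yeager. Large subposets with small dimension. arXiv:1404.0021.

[17] J. Sill. Monotonic networks. *Advances in Neural Information Processing Systems* 10, 1998.

[18] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica* 16, 1996.

## Appendix A: Realization by MKANs

**Proposition 8.** *Let $(E,D)$ be a monotone autoencoder on a finite domain $\Omega$, and let $\eta>0$. There are three-layer MKANs $\hat E,\hat D$, with the same number of latents, such that $\|\hat D(\hat E(x))-D(E(x))\|_\infty\le\eta$ for all $x\in\Omega$.*

*Proof.* We start from the interpolation idea of [15]. Let $P\subset\mathbb R^n$ be finite, and let $F:P\to\mathbb R$ be increasing with values $c_0<\dots<c_r$. Define
$$u_a(x)=\sum_i\mathbf 1[x_i\ge a_i]\quad(a\in P),\qquad v_l(x)=\sum_{a:\,F(a)\ge c_l}\mathbf 1[u_a(x)\ge n].$$
For $x\in P$, we have $v_l(x)\ge1$ exactly when $F(x)\ge c_l$. Hence
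$$F(x)=c_0+\sum_{l=1}^r(c_l-c_{l-1})\,\mathbf 1[v_l(x)\ge1].$$
This is a three-layer network with increasing edge functions. Only finitely many arguments occur, so each step can be replaced by a continuous ramp. Missing edges carry the zero function. Vector-valued maps are handled in parallel.

Let $g$ be a continuous increasing edge function. Take uniform cubic B-splines $h_l$, with centers $\xi_l$, that sum to one on a compact interval containing all relevant arguments in its interior. For $\tau>0$, the spline $\sum_l(g(\xi_l)+\tau\xi_l)h_l$ has strictly increasing coefficients. It converges to $g$ uniformly on the interval as $\tau$ and the mesh tend to zero, because the $h_l$ are nonnegative and locally supported. Adding $\tau\,\mathrm{ReLU}$ gives an MKAN edge. Thus three-layer MKANs approximate $F$ arbitrarily well on $P$.

Choose $\hat D$ within $\eta/2$ of $D$ on $E(\Omega)$. Since $\hat D$ is continuous, any $\hat E$ sufficiently close to $E$ on $\Omega$ completes the proof. ∎

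## Appendix B: Full Proofs

### B.1 Standard Inequalities

**Chernoff bounds.** A binomial variable with mean at least $u$ is at most $u/2$ with probability at most $e^{-u/8}$. A binomial variable with mean at most $u/10$ is at least $u/2$ with probability at most $(e/5)^{u/2}\le e^{-u/8}$.

**Harris's inequality [12].** Increasing events $G_i$ of finitely many independent bits satisfy $\Pr(\bigcap_iG_i)\ge\prod_i\Pr(G_i)$.

**Finner's inequality [11].** Suppose that each of finitely many events $G_i$ is determined by a subset of a finite family of independent variables. If each variable belongs to at most $\Delta$ of these subsets, where $\Delta\ge1$, then $\Pr(\bigcap_iG_i)\le\prod_i\Pr(G_i)^{1/\Delta}$.

**Change of measure.** Suppose that the law of $Y$ has density $\psi$ with respect to the law of $X$, and put $J=\mathbb E\,\psi(X)^2$. By Cauchy–Schwarz,
$$\Pr(Y\in G)\le\sqrt{J\Pr(X\in G)},\qquad|\Pr(Y\in G)-\Pr(X\in G)|\le\tfrac12\sqrt{J-1}.\tag{3}$$

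### B.2 Proof of Lemma 1 (Decoding)

If $S$ is reconstructed and $E(x)\le E(y)$ with $x,y\in S$, then $x=D(E(x))\le D(E(y))=y$.

Conversely, let $E$ be faithful on $S$ and define
$$D_i(z)=\max\{x_i:x\in S,\ E(x)\le z\},\tag{4}$$
where the empty maximum is $\min_{x\in S}x_i$. This map is increasing. If $z=E(y)$ with $y\in S$, then $y$ takes part in the maximum, and every $x$ that takes part satisfies $x\le y$. Hence $D(E(y))=y$.

An increasing encoder that is faithful on $S$ restricts to an order embedding of $S$. Conversely, an order embedding $E:S\to\mathbb R^m$ extends to an increasing map on $\Omega$ by $E_j(y)=\max\{E_j(x):x\in S,\ x\le y\}$, with the empty maximum equal to $\min_SE_j$. This proves the last assertion. ∎

### B.3 Proof of Theorem 2 (Intensity Window)

*Step 1: Reduction to sets.* We may assume $k\le NL$, since otherwise the identity autoencoder suffices. We may also assume that the window has positive probability, and we condition on it.

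Replace $x$ by the set $\{(i,l):1\le l\le x_i\}$. This is an order embedding that preserves total intensity. Put $w=\lfloor h/(2k)\rfloor+1$, and append $2kw-h\le2k$ new elements that belong to every input. We may therefore assume that inputs are subsets of $[n]$ with $n\le3NL$, and that $h=2kw$.

Use the encoder (1) with
$$t=\lceil8\ln(6n/\varepsilon)\rceil,\qquad M=1000\,kt.$$
It has $2M\le C_0k\ln(2NL/\varepsilon)$ latents.

*Step 2: One bucket.* Let $\Lambda(s)=q\binom sw$, the expected number of terms of a bucket that are active at a given $s$-set. For $s\ge h$ we have $s+1-w\ge kw$, so
$$1\le\frac{\Lambda(s+1)}{\Lambda(s)}=1+\frac w{s+1-w}\le1+\frac1k.\tag{5}$$
Fix $x$ in the window and write $s=|x|$. Then $\lambda\le\Lambda(s)\le e\lambda$ and $s\le3kw$. A union bound over pairs of terms gives
$$\Pr(\text{the bucket is crowded at }x)\le(e\lambda)^2/2\le10^{-4}.\tag{6}$$

Let $A\subseteq x$ have size $a$, with $1\le a\le k$. Say that a bucket *certifies $A$ at $x$* if exactly one of its terms is active at $x$ and that term meets $A$. The fraction of $w$-subsets of $x$ that avoid $A$ is at most
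$$(1-a/s)^w\le e^{-a/(3k)}\le1-\frac a{4k}.$$
Since $(1-q)^{\binom sw-1}\ge1-\Lambda(s)$, it follows that
$$\Pr(\text{the bucket certifies }A\text{ at }x)\ge\frac a{4k}\,\lambda(1-e\lambda)\ge10^{-3}\,\frac ak.\tag{7}$$

Now let $A\subseteq[n]\setminus x$ have size $a$, with $1\le a\le k$. Say that a bucket *hides $A$ at $x$* if it is crowded at $x$ and has a term contained in $x\cup A$ but not in $x$. These two conditions involve disjoint families of $w$-sets, so they are independent. By (5), the second has probability at most
$$\Lambda(s+a)-\Lambda(s)\le e\lambda(e^{a/k}-1)\le a/k.$$
Together with (6), this gives
$$\Pr(\text{the bucket hides }A\text{ at }x)\le10^{-4}\,\frac ak.\tag{8}$$

*Step 3: Most inputs are regular.* Call $x$ in the window *regular* if the following hold.

- **(R1)** Every $A\subseteq x$ with $1\le|A|\le k$ is certified at $x$ by more than $|A|t/2$ buckets.
- **(R2)** Every $A\subseteq[n]\setminus x$ with $1\le|A|\le k$ is hidden at $x$ by fewer than $|A|t/2$ buckets.
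- **(R3)** Fewer than $kt/2$ buckets are crowded at $x$.

The buckets are independent, so the three counts are binomial. By (7), (8) and (6), their means are at least $|A|t$, at most $|A|t/10$ and at most $kt/10$, respectively. The Chernoff bounds give
$$\Pr(x\text{ is not regular})\le3\sum_{a\ge1}n^ae^{-at/8}\le3\sum_{a\ge1}(\varepsilon/6)^a<\varepsilon.$$
This holds for every $x$ in the window. Averaging over $X$, we can fix the buckets so that $X$ is regular with probability at least $1-\varepsilon$.

*Step 4: The encoder is faithful on regular inputs.* Let $x,y$ be regular with $E(x)\le E(y)$. Suppose that $A=x\setminus y$ is nonempty.

First let $|A|\le k$, and consider a bucket that certifies $A$ at $x$. Its active term lies in $x\subseteq y\cup A$ but not in $y$. By (★), the bucket is crowded at $y$, so it hides $A$ at $y$. Thus (R1) for $x$ contradicts (R2) for $y$.

Now let $|A|>k$, and choose $A'\subseteq A$ of size $k$. By (★), every bucket that certifies $A'$ at $x$ is crowded at $y$. Thus (R1) for $x$ contradicts (R3) for $y$.

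Hence $x\subseteq y$. Composing $E$ with the embedding of Step 1 and applying Lemma 1 completes the proof. ∎

### B.4 Proof of Lemma 3 (Masking)

Put $R=\lceil r/p\rceil$, so that $R\le\min\{n,2r/p\}$. The *head* of an order consists of its $R$ highest elements. The probability that $B$ misses some head is at most $m(1-p)^R\le me^{-r}$.

Call an element *light* if it lies in at most $d=2mR/n$ heads. At least $n/2$ elements are light. Call a light element a *candidate* if it is not the highest light element of any head. The number $n'$ of candidates is at least $n/2-m\ge n/4$.

For a candidate $i$, let $F_i$ be the event that $i\notin B$ and that, in every head containing $i$, some light element above $i$ belongs to $B$. If $B$ meets every head and $F_i$ occurs, then $i$ is masked. Indeed, in an order whose head does not contain $i$, the whole head lies above $i$.

If head $j$ contains the candidate $i$, let $\nu_j(i)\ge1$ be the number of light elements above $i$ in order $j$. Write $g(u)=-\ln(1-e^{-u})$. The requirements on the heads are increasing events that do not involve the membership of $i$. Harris's inequality therefore gives
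$$\Pr(F_i)\ge(1-p)\prod_j\big(1-(1-p)^{\nu_j(i)}\big)\ge\frac12\exp\Big(-\sum_jg(p\nu_j(i))\Big),$$
where $j$ runs over the heads containing $i$.

For fixed $j$, the numbers $\nu_j(i)$ are distinct positive integers. The function $g$ is decreasing and $\int_0^\infty g=\pi^2/6$. Hence
$$\sum_i\sum_jg(p\nu_j(i))\le\frac{\pi^2m}{6p}.$$
By Jensen's inequality,
$$\sum_i\Pr(F_i)\ge\frac{n'}2\exp\Big(-\frac{\pi^2m}{6pn'}\Big)\ge\frac n8\,e^{-7m/\kappa}.\tag{9}$$

The event $F_i$ depends only on $i$ and on the light elements that share a head with $i$. Each element is therefore used by at most
$$1+dR\le\Delta:=1+\frac{8mr^2n}{\kappa^2}$$
of these events. Finner's inequality, applied to their complements, gives
$$\Pr(\text{no }F_i\text{ occurs})\le\exp\Big(-\frac1\Delta\sum_i\Pr(F_i)\Big).$$
Substituting (9) and adding the probability of missing a head proves the lemma. ∎

### B.5 Proof of Theorem 4 (Latent Cost of Monotonicity)

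*Step 1: Constructions.* Apply Theorem 2 with $\varepsilon=1/2$ and $k=\lfloor m/(C_0\ln(4N))\rfloor\ge1$. A central window of length $k$ has probability $\Omega(\min\{1,k/\sqrt N\})$. This gives the left inequality of (2).

For fixed $\varepsilon$, Hoeffding's inequality provides a window of length $O(\sqrt{N\ln(4/\varepsilon)})$ and probability at least $1-\varepsilon/2$. Theorem 2 with parameter $\varepsilon/2$ then reconstructs at least a $1-\varepsilon$ fraction of the cube with $O_\varepsilon(\sqrt N\ln N)$ latents.

*Step 2: Setup for the converse.* The right inequality of (2) is trivial for $m>N$, so let $(\ln N)^{14}\le m\le N$. Put
$$K=\frac{14m}{\ln m}.$$
Fix a monotone autoencoder with $m$ latents. Let $S$ be the set of reconstructed inputs whose size is within $N^{2/3}$ of $N/2$. By Hoeffding's inequality, the size restriction removes at most a $2e^{-2N^{1/3}}$ fraction of the cube. The encoder is faithful on $S$.

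For $z\ne[N]$, let $\alpha(z)$ be the fraction of elements $i\notin z$ for which $z\cup\{i\}\in S$. Let
$$\emptyset=Z_0\subset Z_1\subset\dots\subset Z_N=[N]$$
be a uniformly random maximal chain. We show that it meets $S$ at most $4K+2$ times, except with probability $N^{-\omega(1)}$. All estimates below are uniform in $m$ and in the autoencoder.

*Step 3: A high density of neighbors in $S$ prevents much later visits.* We claim that, with probability $1-N^{-\omega(1)}$,
$$Z_t\in S\ \Longrightarrow\ (t-s)\,\alpha(Z_s)\le K\qquad\text{for all }s<t.\tag{10}$$

Fix $s<t$, and condition on $Z_s=z$ with $(t-s)\alpha(z)>K$. Since $\alpha(z)>0$, we have $s\ge N/2-N^{2/3}-1$. We may assume $t\le N/2+N^{2/3}$, since otherwise $Z_t\notin S$. Thus
$$p:=\frac{t-s}{N-s}\le5N^{-1/3}.$$

Let $V=\{i\notin z:z\cup\{i\}\in S\}$ and $n=|V|$. For each latent $j$, order $V$ by the value of $E_j(z\cup\{i\})$, breaking ties arbitrarily. Let $B$ contain each element of $[N]\setminus z$ independently with probability $p$.

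Suppose that $B\cap V$ masks $i$. Then for each $j$ there is $l\in B$ with
$$E_j(z\cup\{i\})\le E_j(z\cup\{l\})\le E_j(z\cup B).$$
The set $z\cup\{i\}$ belongs to $S$ and is not contained in $z\cup B$. Faithfulness forces $z\cup B\notin S$.

We apply Lemma 3 with $r=\ln^2N$. Its hypotheses hold for large $N$, because
$$\kappa=pn=(t-s)\alpha(z)>K\ge r,\qquad n=\kappa/p\ge KN^{1/3}/5\ge4m.$$
Moreover,
$$e^{-7m/\kappa}\ge m^{-1/2},\qquad\frac8n+\frac{64mr^2}{\kappa^2}\le\frac{r^2\ln^2m}m.$$
Since $m\ge(\ln N)^{14}$, we have $\sqrt m/(r^2\ln^2m)\ge\ln^2N$ for large $N$. The lemma therefore gives
$$\Pr(z\cup B\in S)\le(N+1)e^{-\ln^2N}.$$

The binomial variable $|B|$ has mode $t-s$, so it takes this value with probability at least $1/(N+1)$. Conditioned on this value, $z\cup B$ has the law of $Z_t$ given $Z_s=z$. Hence
$$\Pr(Z_t\in S\mid Z_s=z)\le(N+1)^2e^{-\ln^2N}.$$
A union bound over $s$ and $t$ proves (10).

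*Step 4: A low density of neighbors in $S$ produces few visits.* For fixed $0\le u<v\le N$, let $Y_{uv}$ count the integers $s$ such that
$$u<s\le\frac{u+v}2,\qquad Z_s\in S,\qquad\alpha(Z_{s-1})\le\frac{2K}{v-u}.$$
Given $Z_0,\dots,Z_{s-1}$, the probability that $Z_s\in S$ is $\alpha(Z_{s-1})$. So each $s$ is counted with conditional probability at most $2K/(v-u)$, and
$$\mathbb E\,2^{Y_{uv}}\le\Big(1+\frac{2K}{v-u}\Big)^{(v-u)/2}\le e^K.$$
Markov's inequality gives $\Pr(Y_{uv}\ge2K)\le(e/4)^K=N^{-\omega(1)}$. Thus, with probability $1-N^{-\omega(1)}$, statement (10) holds and $Y_{uv}<2K$ for all pairs $u<v$ simultaneously.

On this event, suppose that the chain meets $S$ at least twice. Let $u$ and $v$ be the first and last times at which it does. If $u<s\le(u+v)/2$, then (10) for the pair $(s-1,v)$ gives $\alpha(Z_{s-1})\le2K/(v-u)$. Every visit at such a time is therefore counted by $Y_{uv}$. So there are at most $2K+1$ visits during $[u,(u+v)/2]$.

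The map $x\mapsto-E([N]\setminus x)$ is increasing and is faithful on the complements of the members of $S$. Steps 3 and 4 used only these two properties and the size restriction. Applying them to the reversed, complemented chain bounds the number of visits during $[(u+v)/2,v]$ by $2K+1$ as well, with probability $1-N^{-\omega(1)}$.

*Step 5: Counting.* A chain meets $S$ at most $N+1$ times, so the expected number of visits is at most $4K+3$ for large $N$. This expectation equals $\sum_{x\in S}\binom N{|x|}^{-1}$. Consequently,
$$|S|\le(4K+3)\binom N{\lfloor N/2\rfloor}\le(4K+3)\frac{2^N}{\sqrt N}.$$
Restoring the inputs removed in Step 2 proves the right inequality of (2).

Finally, $\rho(N,m)$ is nondecreasing in $m$, and (2) gives $\rho(N,\lceil\sqrt N\rceil)=O(1/\ln N)$. For fixed $\varepsilon$ and large $N$, the condition $\rho(N,m)\ge1-\varepsilon$ therefore forces $m\ge\sqrt N$. Then $\ln m\ge\frac12\ln N$, and (2) gives $m\ge(1-\varepsilon)\sqrt N\ln N/(2C)$. ∎

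### B.6 Proof of Lemma 5 (Exchange)

We may assume that $I$ is nonempty. For distinct $i,l\in I$ we have $a^l\le b^i$. For each latent $j$, choose one index $l_j\in I$ that maximizes $E_j(a^l)$. If $i\in I$ is none of $l_1,\dots,l_m$, then
$$E_j(a^i)\le E_j(a^{l_j})\le E_j(b^i)\qquad\text{for all }j.$$
Hence $f_i(a^i)\le f_i(b^i)$. The correct values at $a^i$ and $b^i$ are $v_i$ and $u_i$, respectively. The two absolute errors therefore sum to at least $v_i-u_i$. ∎

### B.7 Proof of Theorem 6 (Independent Pixels)

By Chebyshev's inequality, a window of length $O(\sigma)$ has probability at least $0.9995$. Theorem 2 with $\varepsilon=0.0005$ gives the upper bound.

For the lower bound, freeze all deterministic coordinates. Write $p_i=\Pr(X_i=1)$ and $s_i=p_i(1-p_i)$, so that $\sum_is_i=\sigma^2$. Take independent pairs of bits $X_i\le Y_i$ with $\Pr(X_i<Y_i)=s_i/\sigma$, and put $q_i=p_i+s_i/\sigma$. Let $G$ be the set of inputs that are not reconstructed, and suppose that $\Pr(X\in G)\le\varepsilon=10^{-3}$.

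Write $x^{i\to b}$ for $x$ with coordinate $i$ set to $b$. Apply Lemma 5 to $u=X$ and $v=Y$. The event $i\in I$ is independent of $X^{i\to1}$ and $Y^{i\to0}$, and $\mathbb E|I|=\sigma$. Taking expectations gives
$$\sigma-m\le\sum_i\frac{s_i}\sigma\Big(\Pr(X^{i\to1}\in G)+\Pr(Y^{i\to0}\in G)\Big).$$
Equivalently,
$$1-\frac m\sigma\le\mathbb E[\mathbf 1_G(X)\,U]+\mathbb E[\mathbf 1_G(Y)\,W],$$
where
$$U=\frac1{\sigma^2}\sum_i\frac{s_i}{p_i}X_i,\qquad W=\frac1{\sigma^2}\sum_i\frac{s_i}{1-q_i}(1-Y_i).$$

Both $U$ and $W$ have mean one. Since $\sigma\ge2$,
$$\frac{s_i}{p_i}\le1,\qquad\frac{s_i}{1-q_i}=\frac{p_i}{1-p_i/\sigma}\le2,\qquad q_i(1-q_i)\le2s_i.$$
Hence $\mathbb EU^2\le1+\sigma^{-2}\le2$ and $\mathbb EW^2\le1+8\sigma^{-2}\le3$.

The density of $Y$ with respect to $X$ has second moment $\prod_i(1+s_i/\sigma^2)\le e$. By (3), $\Pr(Y\in G)\le\sqrt{e\varepsilon}$. Cauchy–Schwarz now yields
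$$1-\frac m\sigma\le\sqrt{2\varepsilon}+\sqrt{3\sqrt{e\varepsilon}}<\frac12.\qquad∎$$

### B.8 Proof of Theorem 7 (Distortion)

Write $f=D\circ E$.

*Part (a).* Put $p=\sqrt m\,N^{-3/4}$, so that $p^2N\le1$. Obtain $Y$ from $X$ by changing each zero to a one independently with probability $p$. Let $G_i=\{x:f_i(x)\ne x_i\}$. As in B.7, Lemma 5 gives
$$\frac{pN}2-m\le\frac p2\sum_i\Big(\Pr(X^{i\to1}\in G_i)+\Pr(Y^{i\to0}\in G_i)\Big).$$
The density of $Y$ with respect to $X$ has second moment $(1+p^2)^N\le1+2p^2N$. By (3), replacing $Y$ by $X$ changes each probability by at most $p\sqrt N$. Also,
$$\Pr(X^{i\to1}\in G_i)+\Pr(X^{i\to0}\in G_i)=2\Pr(X\in G_i).$$
Therefore
$$\frac1N\sum_i\Pr(X\in G_i)\ge\frac12-\frac m{pN}-\frac{p\sqrt N}2=\frac12-\frac32\Big(\frac m{\sqrt N}\Big)^{1/2}.$$

*Part (b), lower bound.* Increasing functions on $\mathbb R^N$ are Lebesgue measurable, so all probabilities below are defined. Put
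$$p=\frac{2m}N,\qquad\delta=\min\Big\{1,\frac{\sqrt N}{2m}\Big\},$$
so that $Np^2\delta^2\le1$. Let $\xi$ have independent Bernoulli$(p)$ coordinates, independent of $X$. Define
$$G_i=\{x:|f_i(x)-x_i|\ge\delta/2\},\qquad\beta_i=\Pr(X\in G_i).$$
Apply Lemma 5 to $u=X$ and $v=X+\delta\xi$, and take expectations. With $\mathbf e_i$ the $i$-th unit vector,
$$m=pN-m\le p\sum_i\Big(\Pr(X+\delta\mathbf e_i\in G_i)+\Pr(X+\delta\xi^{i\to0}\in G_i)\Big).$$
With respect to $X$, the densities of the two shifted vectors have second moments
$$e^{\delta^2}\le e^2\qquad\text{and}\qquad\big(1+p^2(e^{\delta^2}-1)\big)^{N-1}\le e^{2Np^2\delta^2}\le e^2.$$
By (3), $m\le2ep\sum_i\sqrt{\beta_i}$. Thus $\frac1N\sum_i\sqrt{\beta_i}\ge1/(4e)$, and so $\frac1N\sum_i\beta_i\ge1/(16e^2)$. The mean squared error per pixel is at least $\delta^2/(64e^2)$, as required.

*Part (b), upper bound.* The decoder $D=0$ has error one. For the other estimate, put
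$$\delta=\frac{C_1\sqrt N(\ln N)^{3/2}}m,\qquad R=\sqrt{8\ln N},$$
with $C_1$ large. We may assume $\delta\le1$. Since $m\le N/2$, we also have $\delta\ge N^{-1/2}$.

Let $Q:\mathbb R\to\mathbb R$ clip its argument to $[-R,R]$ and then round toward zero to a multiple of $\delta$. This function is increasing and odd, and it does not increase absolute values. For every real $\tau$,
$$\mathbb E\,e^{\tau Q(X_i)}=\mathbb E\cosh(\tau Q(X_i))\le\mathbb E\cosh(\tau X_i)=e^{\tau^2/2}.$$
Hence $\sum_iQ(X_i)$ lies in $[-R\sqrt N,R\sqrt N]$ except with probability at most $2N^{-4}$.

After an increasing affine rescaling, the vector $(Q(X_i))_i$ lies in $\{0,\dots,L\}^N$ with $L\le2R\sqrt N$. The interval above becomes a window of length at most $2R\sqrt N/\delta$. Theorem 2 with $\varepsilon=N^{-3}$ uses $O(\sqrt N(\ln N)^{3/2}/\delta)$ latents, which is at most $m$ when $C_1$ is large enough. Compose its encoder with the rescaled quantizer, and undo the rescaling after its decoder. By (4), the outputs lie in $[-R,R]^N$.

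Outside an event of probability at most $4N^{-3}$, all $X_i$ lie in $[-R,R]$ and the quantized vector is reconstructed. Every pixel then has absolute error at most $\delta$. By Cauchy–Schwarz, the exceptional event contributes at most
$$2N^{-3/2}\big(\mathbb E(|X_1|+R)^4\big)^{1/2}=O(1/N)=O(\delta^2)$$
to the mean squared error per pixel. The total is $O(\delta^2)=O(N\ln^3N/m^2)$. ∎
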